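# SoftWater and HardWater: Sharp Asymptotic Limits on the Surprisal Needed by Token-by-Token LLM Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) watermark can be detected only in text that carries enough surprisal. We determine how much is needed in the worst case over models. We consider all watermarks that sample token by token, emit only tokens of positive probability, use ideal shared randomness, and are detected from unedited text without the model. They may distort the text and may use any test. For a vocabulary of size $m$, length $n$, false-positive probability $\delta$ and miss probability $\beta$, we give a two-parameter formula for the least sufficient surprisal. A new watermark, SoftWater, achieves the formula at every length. A random model, HardWater, shows that no watermark improves on it by a factor $1-\varepsilon$ once $n\ge K$ and $\delta,\beta\le (mn)^{-K}$, where $K$ depends only on $\varepsilon$. This determines the whole trade-off between positive false-positive and miss exponents, for every vocabulary size. For fixed positive exponents and every sufficiently large vocabulary, an exactly distortion-free watermark achieves the same rate. As the vocabulary grows, the rate tends to a closed form achieved by Gumbel-max sampling with summed Gumbel scores.

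## 1 Introduction

An LLM watermark makes each generated token depend on side information that is shared with a detector. Its designer chooses the law of the side information, the sampling rule and the test. Tsur et al. [1] cast these choices as a minimax problem whose inner step is optimal transport (OT). They recovered the Gumbel watermark [2] as one instance, proposed heavier-tailed scores, and added a tilting step that accepts distortion in return for detection power. They compared watermarks by plotting detection strength against the cross-entropy of the generated text.

That work leaves three questions. Which scores are best? Can a test other than a threshold on the average score do better? How much does distortion buy at a given cross-entropy? The questions cannot be separated, since a better test may favor different scores and a different sampler.

**Our goal** *is to optimize the side information, the sampler and the test together, with both error probabilities prescribed.*

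Let $L$ be the surprisal of the generated text under the unwatermarked model, so that $L/n$ is the cross-entropy used in [1]. Following Christ, Gunn and Zamir [4], we ask for a threshold above which watermarked text is rarely missed, whatever the model. Write $a=\log(1/\delta)$ and $b=\log(1/\beta)$. For token-by-token watermarks with small error probabilities, we show that the best threshold is asymptotically

$$
\mathcal L_m(n,a,b)=\inf_{\alpha,\theta>0}\left\{\frac a\alpha+\frac{b+n\Lambda_m(\alpha,\theta)}{\theta}\right\},
\qquad
\Lambda_m(\alpha,\theta)=\log\frac{\Gamma(1+\theta)}{\mathbb E\big[\big(\frac1m\sum_{x=1}^m\xi_x^{-\alpha}\big)^{-\theta/\alpha}\big]},
\tag{1}
$$

where $\xi_1,\dots,\xi_m$ are independent standard exponential variables.

Our **main contributions** are:

- We introduce SoftWater, which achieves (1) for all $m,n,\delta,\beta$ (Theorem 1).
- We prove that no token-by-token watermark has a threshold below $(1-\varepsilon)\mathcal L_m$ when $n\ge K(\varepsilon)$ and $\delta,\beta\le(mn)^{-K(\varepsilon)}$ (Theorem 2). The sampler may distort the text and react to the evidence already planted.
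- We show that summed Gumbel scores are nearly optimal when $a/n$ and $b/n$ are bounded and the vocabulary is large (Theorem 3).
- For fixed positive error exponents and every sufficiently large finite vocabulary, we achieve the optimal rate with no distortion (Theorem 4).

### Related Works

**Optimizing one component.** Tsur et al. [1] maximize a gap between expected scores under a min-entropy constraint. Li et al. [8] find minimax scores for fixed samplers. Gloaguen et al. [7] fix the score distribution and the sum detector, and optimize the sampler. They observe that Gumbel-max also maximizes the expected Gumbel score under a log-perplexity constraint, and they leave joint optimization with the detector open. The Gumbel value itself was used as a detection score by Fu et al. [9].

**Limits of token-by-token watermarks.** Christ, Gunn and Zamir [4] introduced the type of guarantee we use. They showed that surprisal $O(\lambda\sqrt n)$ suffices at security parameter $\lambda$. The closest lower bound is due to Lattimore [10], who proves that the Gumbel watermark has nearly optimal sample complexity among distortion-free schemes when the next-token distributions are i.i.d. from a symmetric prior. That result adapts to the prior but does not give sharp constants. Gilani et al. [11] express the distortion-free multi-bit capacity for an i.i.d. prior as a maximum of mutual information, and evaluate it for uniform distributions on two tokens. Theorem 2 concerns the worst case. It has the sharp constant, treats both errors, and allows distortion.

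**Other settings.** Optimal watermarks are known when the sampler can use the law of the entire sequence [12, 13], and when the detector holds an anchor distribution close to the model [14]. Neither resource is available here.

**Techniques.** The law of the winning score in a Gumbel race is standard; see [15] for its use in watermarking. Our hard distributions are finite-vocabulary analogues of the two-parameter Poisson–Dirichlet laws [16]. The converse combines a change of measure, as in Haroutunian's bound for channels with feedback [17], with Blackwell approachability [18] and the exponential-weights potential [19]. Switching between two modes, as in Theorem 4, has a precedent in feedback coding [20].

## 2 LLM Watermarking Framework

The vocabulary is $\mathcal X=[1:m]$ with $m\ge2$, and logarithms are natural. A *model* assigns a next-token distribution to each prefix of length less than $n$. The prompt is part of the model. We write $P_t$ for the distribution that follows the generated prefix $X^{t-1}$. The *surprisal* of the generated text is

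$$L=\sum_{t=1}^n\log\frac1{P_t(X_t)}.$$

A watermark has three components.

The **side information** $S$ is a random variable on an arbitrary space. Its law does not depend on the model, and it includes all coins used by either party.

The **sampler** chooses $X_t$ as a measurable function of $(S,P_1,\dots,P_t)$, subject to $P_t(X_t)>0$. It is *distortion-free* if $X^n$ has the model's law for every model.

The **detector** is a measurable function $\phi(S,x^n)\in\{0,1\}$, where $1$ means "watermarked."

With idealized hashing, this class contains the Red-Green [3], Gumbel [2], SynthID [5] and textGrain [6] watermarks. It also contains HeavyWater and SimplexWater [1], with or without tilting.

**An Optimization Formulation for Watermarking.** Fix $\delta,\beta\in(0,1)$.

**Definition 1.** A watermark *achieves the threshold* $L_0$ if

$$
\Pr\big(\phi(S,x^n)=1\big)\le\delta\quad\text{for every fixed text }x^n,
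$$

$$
\Pr\big(\phi(S,X^n)=0\ \text{ and }\ L\ge L_0\big)\le\beta\quad\text{for every model.}
$$

Let $L^*_m(n,\delta,\beta)$ be the infimum of the achievable thresholds. Let $L^{\rm df}_m(n,\delta,\beta)$ be the same infimum over distortion-free watermarks, so that $L^*_m\le L^{\rm df}_m$.

Throughout, $a=\log(1/\delta)$, $b=\log(1/\beta)$ and $\rho=\theta/\alpha$.

**Limitations.** We assume ideal randomness and a single unedited text. The results concern the worst model, so other scores can do better on a particular one. Distortion can also help by raising $L$ itself; we compare watermarks at equal surprisal. The condition $P_t(X_t)>0$ is needed, since otherwise the sampler could ignore the model.

## 3 SoftWater: Watermarking with Softmax Scores

Let $\mu$ be the law of $m$ independent standard exponential variables. For $\xi\in(0,\infty)^m$, define

$$
A_\alpha(\xi)=\Big(\frac1m\sum_x\xi_x^{-\alpha}\Big)^{-1/\alpha},
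\qquad
q_\alpha(x\mid\xi)=\frac{\xi_x^{-\alpha}}{\sum_y\xi_y^{-\alpha}},
\qquad
\frac{d\nu_{\alpha,\theta}}{d\mu}=\frac{A_\alpha^\theta}{\mathbb E_\mu A_\alpha^\theta}.
$$

Under $\mu$ the variables $-\log\xi_x$ are standard Gumbel, and $q_\alpha$ is their softmax at inverse temperature $\alpha$. In this notation, $e^{\Lambda_m}=\Gamma(1+\theta)/\mathbb E_\mu A_\alpha^\theta$.

**Algorithm 1 (SoftWater with parameters $\alpha,\theta>0$).**

1. The side information consists of independent vectors $\xi_1,\dots,\xi_n\sim\nu_{\alpha,\theta}$.
2. The sampler outputs $X_t=\arg\min_x\xi_{t,x}/P_t(x)$.
3. The score is $f(x,\xi)=\log\big(m\,q_\alpha(x\mid\xi)\big)=\alpha\log\big(A_\alpha(\xi)/\xi_x\big)$.
4. The detector accepts if $\sum_tf(x_t,\xi_t)\ge a$.

To sample from $\nu_{\alpha,\theta}$, draw independent $\mathrm{Gamma}(1+\theta/m)$ coordinates and accept them with probability $A_\alpha^\theta/\prod_x\xi_x^{\theta/m}\le1$. Since $\nu_{\alpha,\theta}\ne\mu$, SoftWater is in general not distortion-free.

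The weight $A_\alpha^\theta$ is chosen so that one exponential moment is the same for every next-token distribution $P$:

$$
\mathbb E\exp\Big(\theta\log\frac1{P(X)}-\rho f(X,\xi)\Big)=e^{\Lambda_m(\alpha,\theta)}.
\tag{2}
$$

**Theorem 1 (SoftWater guarantee).** *For all $m\ge2$, $n\ge1$ and $\delta,\beta\in(0,1)$, SoftWater achieves the threshold $a/\alpha+(b+n\Lambda_m(\alpha,\theta))/\theta$. Hence $L_m^*(n,\delta,\beta)\le\mathcal L_m(n,a,b)$.*

The proof is given in Appendix B.1.

## 4 HardWater: A Random Model That Is Hard for Every Watermark

The hard next-token distributions belong to the same family as SoftWater's scores, with $(\alpha,\theta)$ replaced by $(1/\alpha,\rho)$. We draw $\eta\sim\nu_{1/\alpha,\rho}$ and use the distribution $q_{1/\alpha}(\cdot\mid\eta)$.

Fix the side information and a prefix, and consider the fraction of continuations that the detector accepts. Appending token $x$ multiplies this fraction by some $v(x)$, and these factors average to one. We regard $\log v(x)$ as the evidence that token $x$ supplies. The next proposition ties this evidence to surprisal and to the cost of an unlucky draw of $\eta$.

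**Proposition 1.** *Let $v\in(0,\infty)^m$ satisfy $\sum_xv(x)=m$. Let $\pi_v$ be the probability law whose $\mu$-density is proportional to $\big(\min_y\eta_y/v(y)\big)^\rho$. For every $\eta$ and every token $x$,*

$$
\log\frac{d\pi_v}{d\nu_{1/\alpha,\rho}}(\eta)\le\theta\log\frac1{q_{1/\alpha}(x\mid\eta)}-\rho\log v(x)-\Lambda_m(\alpha,\theta).
\tag{3}
$$

The constant in (3) is the one in (2), and it does not depend on $v$. Since (3) holds for every token, it applies to every sampler.

One choice of $(\alpha,\theta)$ controls only a weighted sum of evidence, surprisal and cost. To control all three, the parameters must follow the sampler's behavior, which depends on side information that the model cannot see. We show that a bounded number of parameter changes suffices. HardWater guesses the changes in advance, and the guess is right with inverse-polynomial probability.

**Theorem 2 (Converse).** *For every $\varepsilon>0$ there is $K=K(\varepsilon)$ such that, for all $m\ge2$, $n\ge K$ and $0<\delta,\beta\le(mn)^{-K}$,*

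$$
L_m^*(n,\delta,\beta)\ge(1-\varepsilon)\,\mathcal L_m(n,a,b).
$$

The proofs are given in Appendices B.2 and B.3. No relation between $\delta$ and $\beta$ is required, and $m$ may grow with $n$.

In particular, Theorems 1 and 2 give the exact trade-off between the error exponents. For every $m\ge2$ and $E_0,E_1>0$,

$$
\lim_{n\to\infty}\frac{L_m^*(n,e^{-nE_0},e^{-nE_1})}{n}=\mathcal L_m(1,E_0,E_1).
\tag{4}
$$

## 5 The Price of Distortion-Freeness

For large vocabularies, (1) separates into one term for each kind of error. Define

$$
\mathcal L_\infty(n,a,b)=\inf_{0<\alpha<1}\frac{a+n\log\Gamma(1-\alpha)}{\alpha}+\inf_{\theta>0}\frac{b+n\log\Gamma(1+\theta)}{\theta}.
\tag{5}
$$

**Theorem 3 (Gumbel scores).**

*(i) For all $m,n,\delta,\beta$, the Gumbel watermark, detected by a threshold on the sum of the Gumbel values of the observed tokens, achieves every $L_0>\mathcal L_\infty(n,a,b)$.*

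*(ii) For all $\varepsilon,C>0$ there is $m_0$ such that $(1-\varepsilon)\mathcal L_\infty\le\mathcal L_m\le\mathcal L_\infty$ whenever $m\ge m_0$ and $0<a,b\le Cn$.*

Under the hypotheses of Theorems 2 and 3(ii), this answers the three questions of the introduction in the worst case. Heavier tails, other tests and tilting together cannot lower the threshold below $(1-\varepsilon)^2\mathcal L_\infty$.

At a finite vocabulary size, SoftWater's guarantee is still slightly better than (5). The next theorem shows that the improvement does not require distortion.

**Theorem 4 (No loss from distortion-freeness).** *For all $E_0,E_1>0$ there is $m_0$ such that, for every fixed $m\ge m_0$,*

$$
\lim_{n\to\infty}\frac{L_m^{\rm df}(n,e^{-nE_0},e^{-nE_1})}{n}=\mathcal L_m(1,E_0,E_1).
$$

The sampler normally runs a Gumbel race. It switches to SoftWater only when the evidence has fallen far behind the surprisal. This is rare even conditionally on the text, so a small correction in the normal mode cancels the distortion exactly. We do not claim that the correction is efficiently computable. The proofs are given in Appendices B.4 and B.5.

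**Remark 1.** Some condition on $m$ is necessary in Theorem 4. Greedy decoding gives $L_m^*\le n\log m$. On the other hand, a distortion-free watermark must emit a text of model probability $e^{-L_0}$ with that probability. This forces $e^{-L_0}\le\delta+\beta$. The two rates therefore differ when $\min(E_0,E_1)>\log m$.

## 6 Consequences and Numerical Illustration

**Low-entropy text.** When $a$ and $b$ are small compared with $n$, the surprisal needed per token tends to zero.

**Corollary 1.** *Fix $m\ge2$ and let $n\to\infty$, with $a,b=o(n)$ and $\min(a,b)/\log n\to\infty$. Then*

$$
L_m^*(n,\delta,\beta)\sim\pi\sqrt{\frac{(m-1)n}{3m}}\,\big(\sqrt a+\sqrt b\big).
$$

*In this regime the Gumbel watermark of Theorem 3 is optimal within a factor $\sqrt{m/(m-1)}+o(1)$.*

**Payloads and lookahead.** In a watermark with $J$ messages, the sampler also receives a message, and the detector outputs a message or rejects. A false positive is any output other than rejection on a fixed text. A miss is a failure to recover the message. A sampler with *lookahead* $d$ sees, at each step, the joint conditional law of the next $d$ tokens.

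**Corollary 2.**

*(i) If $\delta\le\beta/2$, the optimal threshold with $J$ messages lies between $L_m^*(n,\delta/J,\beta)$ and $L_m^*(n,\delta/J,\beta/2)$.*

*(ii) If $n=dk$, the optimal threshold with lookahead $d$ lies between $L_m^*(k,\delta,\beta)$ and $\mathcal L_\infty(k,a,b)$.*

Thus, to first order and where Theorem 2 applies, a payload replaces $a$ by $a+\log J$. Where Theorems 2 and 3(ii) apply at length $k$, lookahead replaces $n$ by $n/d$. The proofs are given in Appendix B.6.

**A numerical example.** Take $n=300$, $\delta=10^{-6}$ and $\beta=10^{-3}$. The minimizers in (5) are $\alpha\approx0.21$ and $\theta\approx0.18$. They give $\mathcal L_\infty\approx203$ nats, or $0.68$ nats per token. By Theorem 3(i), this suffices for every model and vocabulary. Our constant $K$ is too large for Theorem 2 to certify optimality at these particular values.

## 7 Conclusion

We determined, to first order, the worst-case surprisal that a token-by-token watermark needs when both error probabilities are small. One family of laws supplies both the optimal scores and the hard models. For fixed positive error exponents and large vocabularies, distortion does not improve the rate, and summed Gumbel scores come close to it.

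The exact distortion-free rate for small vocabularies remains open. So do the second-order term of $L^*_m$ and a converse with practical constants.

## References

[1] D. Tsur, C. X. Long, C. M. Verdun, H. Hsu, R. Chen, H. Permuter, S. Vithana, F. P. Calmon. HeavyWater and SimplexWater: Distortion-free LLM watermarks for low-entropy next-token predictions. NeurIPS, 2025. arXiv:2506.06409.

[2] S. Aaronson. Watermarking of large language models. Talk, Simons Institute, 2023.

[3] J. Kirchenbauer et al. A watermark for large language models. ICML, 2023.

[4] M. Christ, S. Gunn, O. Zamir. Undetectable watermarks for language models. COLT, 2024.

[5] S. Dathathri et al. Scalable watermarking for identifying large language model outputs. Nature, 2024.

[6] X. Li et al. textGrain: Entropy-calibrated watermarking for language model text. arXiv:2612.12290.

[7] T. Gloaguen, R. Staab, N. Jovanović, M. Vechev. A unified framework for LLM watermarks. arXiv:2602.06754.

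[8] X. Li, F. Ruan, H. Wang, Q. Long, W. J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. arXiv:2404.01245.

[9] J. Fu et al. GumbelSoft: Diversified language model watermarking via the GumbelMax-trick. ACL, 2024.

[10] T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017.

[11] A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, F. P. Calmon. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.

[12] B. Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930.

[13] H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, Y. Bu. Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.

[14] B. Huang, E. Xu, K. Ramchandran, J. Jiao, M. I. Jordan. Towards anytime-valid statistical watermarking. arXiv:2602.17608.

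[15] P. Fernandez et al. Three bricks to consolidate watermarks for large language models. IEEE WIFS, 2023.

[16] J. Pitman, M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. Annals of Probability, 1997.

[17] E. A. Haroutunian. Lower bound for error probability in channels with feedback. Problems of Information Transmission, 1977.

[18] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics, 1956.

[19] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[20] A. B. Wagner, N. V. Shende, Y. Altuğ. A new method for employing feedback to improve coding performance. IEEE Transactions on Information Theory, 2020.

---

# Supplementary Material

## A Preliminaries

**Lemma 1 (Exponential race).** *Let $\xi\sim\mu$, and let $v\in[0,\infty)^m$ have sum $V>0$. Put $\tau=\min_x\xi_x/v(x)$ and let $X$ be the minimizer. Then $\tau$ and $X$ are independent, $\tau$ is exponential with rate $V$, and $\Pr(X=x)=v(x)/V$. Given $(\tau,X)$, the variables $\xi_y-\tau v(y)$, $y\ne X$, are independent standard exponentials. In particular, $\mathbb E\tau^s=\Gamma(1+s)V^{-s}$ for $s>0$.*

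*Proof.* On $\{X=x\}$, substitute $\xi_x=\tau v(x)$ and $\xi_y=\tau v(y)+\zeta_y$ for $y\neq x$. The density becomes $v(x)e^{-\tau V}\prod_{y\ne x}e^{-\zeta_y}$ on $\tau,\zeta_y>0$. ∎

Let $g(s)=s^{-1}\log\Gamma(1+s)$. It is strictly increasing, by strict convexity of $\log\Gamma$. It satisfies $g(0+)=-\gamma$, where $\gamma$ is Euler's constant, and $g(s)-\log s\to-1$ as $s\to\infty$. For $\alpha<1$, put

$$
\bar A=\Gamma(1-\alpha)^{-1/\alpha},\qquad
\Lambda_\infty(\alpha,\theta)=\log\Gamma(1+\theta)+\rho\log\Gamma(1-\alpha).
$$

Then (5) is (1) with $\Lambda_\infty$ in place of $\Lambda_m$ and $\alpha$ restricted to $(0,1)$.

**Lemma 2.**

*(a) $\Lambda_m$ is nondecreasing in $\alpha$, and $\Lambda_m/\theta\ge g(\theta)-g(\theta/m)>0$.*

*(b) $\mathcal L_m(n,a,b)\ge\min(a,n\log m)$.*

*(c) For $\alpha<1$, we have $\mathbb E_\mu A_\alpha^\theta\ge\bar A^\theta$, and hence $\Lambda_m\le\Lambda_\infty$.*

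*Proof.* (a) The power mean $A_\alpha$ is nonincreasing in $\alpha$ and is at most the geometric mean. The $\theta$-th moment of the geometric mean is $\Gamma(1+\theta/m)^m$.

(b) We have $A_\alpha\le m^{1/\alpha}\min_x\xi_x$, so Lemma 1 gives $\Lambda_m/\theta\ge(1-1/\alpha)\log m$. For $\alpha>1$, the objective in (1) is therefore at least a convex combination of $a$ and $n\log m$. For $\alpha\le1$ it is at least $a$.

(c) Apply Jensen's inequality to $z\mapsto z^{-\rho}$, using $\mathbb E\xi_x^{-\alpha}=\Gamma(1-\alpha)$. ∎

## B Proofs for Sections 3–6

### B.1 Proof of Theorem 1

The law $\nu_{\alpha,\theta}$ is exchangeable, so $\mathbb E e^{f(x,\xi)}=1$ for each $x$. By independence and Markov's inequality, a fixed text is accepted with probability at most $e^{-a}=\delta$.

Fix $P$ and put $\tau=\xi_X/P(X)$. The random variable in (2) equals $(\tau/A_\alpha)^\theta$. By Lemma 1, its mean under $\nu_{\alpha,\theta}$ is

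$$
\frac{\mathbb E_\mu\tau^\theta}{\mathbb E_\mu A_\alpha^\theta}=e^{\Lambda_m}.
$$

This proves (2).

Let $F=\sum_tf(X_t,\xi_t)$. The distribution $P_t$ is determined by $\xi_1,\dots,\xi_{t-1}$, so repeated conditioning gives $\mathbb Ee^{\theta L-\rho F}=e^{n\Lambda_m}$. Therefore

$$
\Pr(F<a,\ L\ge L_0)\le\exp(n\Lambda_m+\rho a-\theta L_0).
$$

At the stated threshold the right side equals $\beta$. ∎

### B.2 Proof of Proposition 1

Put $R=\sum_y\eta_y^{-1/\alpha}$, so that $\nu_{1/\alpha,\rho}$ has $\mu$-density $R^{-\theta}/\mathbb E_\mu R^{-\theta}$.

Let $\xi,\eta\sim\mu$ be independent. We compute $\mathbb E\min_x\xi_x^\theta\eta_x^\rho$ in two ways, using

$$
\xi_x^\theta\eta_x^\rho=\big(\xi_x/\eta_x^{-1/\alpha}\big)^\theta=\big(\eta_x/\xi_x^{-\alpha}\big)^\rho .
$$

Applying Lemma 1 conditionally on $\eta$, and then conditionally on $\xi$, gives

$$
\Gamma(1+\theta)\,\mathbb E_\mu R^{-\theta}
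=\Gamma(1+\rho)\,\mathbb E_\mu\Big(\sum_x\xi_x^{-\alpha}\Big)^{-\rho}
=\Gamma(1+\rho)\,m^{-\rho}\,\mathbb E_\mu A_\alpha^\theta.
\tag{6}
$$

By Lemma 1, the normalizing constant of $\pi_v$ is $\Gamma(1+\rho)m^{-\rho}$. Together with (6), this yields

$$
\log\frac{d\pi_v}{d\nu_{1/\alpha,\rho}}
=\rho\log\min_y\frac{\eta_y}{v(y)}+\theta\log R-\Lambda_m.
$$

Bound the minimum by its term at $y=x$. Since $\rho\log\eta_x+\theta\log R=-\theta\log q_{1/\alpha}(x\mid\eta)$, we obtain (3). ∎

### B.3 Proof of Theorem 2

It suffices to prove the bound with the factor $1-7\varepsilon$, for $0<\varepsilon\le1/8$. Write $\mathcal L=\mathcal L_m(n,a,b)$ and

$$(a',b',\mathcal L')=(1-4\varepsilon)(a,b,\mathcal L).$$

Since $\Lambda_m\ge0$,

$$
\mathcal L'\le\frac{a'}\alpha+\frac{b'+n\Lambda_m(\alpha,\theta)}\theta\qquad\text{for all }\alpha,\theta>0.
\tag{7}
$$

**Step 1: Constants.** For $y\in\mathbb R^3$, let $\Phi(y)=\varepsilon\log\sum_ie^{y_i/\varepsilon}$. Then $\Phi(y)\ge\max_iy_i$, the gradient $\nabla\Phi(y)$ is a probability vector, and

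$$
\|\nabla\Phi(y)-\nabla\Phi(y')\|_1\le\frac2\varepsilon\|y-y'\|_\infty.
\tag{8}
$$

On the cube $[-2,1]^3$, every entry of the gradient is at least $w_*=e^{-3/\varepsilon}/3$. Set

$$
\kappa=\frac{\varepsilon^2w_*^2}{288},\qquad
N=\Big\lceil\frac{11}{\kappa w_*^2}\Big\rceil,\qquad
\iota=\min\Big(\kappa w_*,\frac1N\Big).
$$

Choose a finite subset $\mathcal N$ of the cube that is a $\kappa$-net in the sup norm. Call the elements of $\mathcal D=\nabla\Phi(\mathcal N)$ *directions*. All these objects depend only on $\varepsilon$.

We have $a',b'\ge\frac K2\log(mn)$, and $\mathcal L'\ge\frac12\min(a,n\log m)$ by Lemma 2(b). Also $\log(mn)/(n\log m)\le(1+\log_2n)/n$. Hence, for $K$ large in terms of $\varepsilon$,

$$
\frac{\log(mn)}{\min(a',\mathcal L')}+\frac1n\le\iota,
\qquad
\frac{\log(2n^2)}{b'}\le\iota.
\tag{9}
$$

We also take $K$ large enough that $\min(\varepsilon a,\varepsilon\mathcal L)\ge2$ and

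$$
e^{2\varepsilon b}>8\,(2n|\mathcal D|)^N.
\tag{10}
$$

**Step 2: The random model HardWater.** To a direction $w$ attach the parameters

$$
\alpha=\frac{w_2a'}{w_1\mathcal L'},\qquad
\theta=\frac{w_2b'}{w_3\mathcal L'}.
\tag{11}
$$

A *schedule* consists of a time $T\in[1:n]$ and a direction for each $t\le T$, constant on each of at most $N$ consecutive intervals. There are at most $(2n|\mathcal D|)^N$ schedules. HardWater picks one uniformly at random and then makes the following independent draws.

- For $t\le T$, draw $\eta_t\sim\nu_{1/\alpha,\rho}$ with the parameters scheduled for time $t$, and put $q_t=q_{1/\alpha}(\cdot\mid\eta_t)$. Obtain $P_t$ by deleting the tokens with $q_t(x)<1/(mn)$ and renormalizing.
- For $t>T$, let $P_t$ be a point mass at a uniformly random token.

Each outcome is a model, and its law does not depend on the watermark.

For $t\le T$, put $\ell_t=-\log q_t(X_t)$. Since $P_t(X_t)>0$, we have $0\le\ell_t\le\log(mn)$. The deleted mass is at most $1/n$, and $(1-1/n)^n\ge1/4$. Thus

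$$
L\ge\sum_{t\le T}\ell_t-\log4.
\tag{12}
$$

**Step 3: Evidence.** Fix a watermark with false-positive probability at most $\delta$. By Markov's inequality, with probability at least $1/2$ the side information takes a value $s$ for which $\phi(s,\cdot)$ accepts at most a fraction $2\delta$ of all texts. Fix such an $s$. The sampler is now deterministic.

Let $M(x^t)$ be $\delta$ plus the fraction of continuations of $x^t$ that are accepted. Then $M\ge\delta$ and $M(\varnothing)\le3\delta$. Moreover, $M(x^{t-1})$ is the average of $M(x^{t-1}x)$ over $x$. Define

$$
v_t(x)=\Big(1-\frac1n\Big)\frac{M(X^{t-1}x)}{M(X^{t-1})}+\frac1n.
$$

These weights lie in $[1/n,m]$ and sum to $m$. Telescoping gives

$$
\sum_{i\le t}\log v_i(X_i)\ge\log\frac{M(X^t)}{12\delta}\ge-\log12.
\tag{13}
$$

**Step 4: An auxiliary process.** We define a process with law $\mathbb Q$ that is allowed to depend on $s$. It maintains a state $Y_t\in\mathbb R^3$, starting from $Y_0=0$, and runs in phases.

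A phase that begins after time $t_0$ uses the direction $w=\nabla\Phi(y)$, where $y\in\mathcal N$ is nearest to $Y_{t_0}$, with a fixed rule for ties. The phase is complete at the first $t$ with $\|Y_t-Y_{t_0}\|_\infty\ge\kappa$.

At time $t$, take the parameters (11) of the current direction and draw $\eta_t$ from $\pi_{v_t}$. Form $P_t$ as in Step 2 and run the sampler. Put $r_t=\log(d\pi_{v_t}/d\nu_{1/\alpha,\rho})(\eta_t)$ and $Y_t=Y_{t-1}+z_t$, where

$$
z_{t,1}=\frac{\log v_t(X_t)}{a'}-\frac1n,\qquad
z_{t,2}=\frac1n-\frac{\ell_t}{\mathcal L'},\qquad
z_{t,3}=-\frac{w_1z_{t,1}+w_2z_{t,2}}{w_3}.
$$

The process stops at the first time $T$ with $\sum_{t\le T}\ell_t\ge(1-2\varepsilon)\mathcal L'$, or at $T=n$ if there is no such time.

By construction, $\langle w,z_t\rangle=0$. By (9), $\|z_t\|_\infty\le\iota/w_*\le\kappa$ and $\sum_{t\le T}\ell_t\le\mathcal L'$. Dividing (3) by $\theta$ and using (7) gives

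$$
\frac{b'}\theta\Big(\frac{r_t}{b'}-\frac1n\Big)\le-\mathcal L'z_{t,2}-\frac{a'}\alpha z_{t,1}.
$$

By (11), this says that

$$
\frac{r_t}{b'}-\frac1n\le z_{t,3}.
\tag{14}
$$

Let $\mathcal G$ be the event that $\sum_{t=i}^jr_t\ge-\log(2n^2)$ for all $1\le i\le j\le T$. Set $r_t=0$ for $t>T$. Then each $e^{-r_t}$ has conditional mean one under $\mathbb Q$. Markov's inequality and a union bound over at most $n^2$ pairs give $\mathbb Q(\mathcal G)\ge1/2$.

On $\mathcal G$, every coordinate of $Y_t$ is at least $-2$ for $t\le T$. For the first coordinate this follows from (13), for the second from $\sum\ell_t\le\mathcal L'$, and for the third from (9) and (14).

**Step 5: On $\mathcal G$ there are at most $N$ phases.** Suppose that $N$ phases are completed. Let $\Delta_j$ be the change in $Y$ during phase $j\le N$. Let $u_j$ be the sum of $1/n+\ell_t/\mathcal L'$ over that phase. Then

$$
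\sum_ju_j\le2,\qquad|\Delta_{j,2}|\le u_j,\qquad\Delta_{j,3}\ge-u_j-\iota,
$$

where the last inequality uses (9), (14) and $\mathcal G$.

The vector $\Delta_j$ is orthogonal to the direction of its phase. It follows that

$$
\Delta_{j,1}\le\frac{u_j+\iota}{w_*},\qquad
\|\Delta_j\|_\infty\le\frac{|\Delta_{j,1}|+|\Delta_{j,2}|}{w_*}.
$$

Since $N\iota\le1$, the positive parts of the $\Delta_{j,1}$ sum to at most $3/w_*$. Since $\sum_j\Delta_{j,1}\ge-2$, we get $\sum_j|\Delta_{j,1}|\le6/w_*+2$. Therefore

$$
N\kappa\le\sum_j\|\Delta_j\|_\infty\le\frac{6/w_*+4}{w_*}\le\frac{10}{w_*^2}.
$$

This contradicts the choice of $N$. So fewer than $N$ phases are completed, and at most $N$ are started. On $\mathcal G$, the process therefore follows a schedule.

**Step 6: On $\mathcal G$ all three coordinates stay small.** Suppose that a phase starts at a point $Y_{t_0}$ of the cube. During the phase, the state stays within $2\kappa$ of $Y_{t_0}$ and within $3\kappa$ of the chosen net point. By (8) and $\langle w,Y_t-Y_{t_0}\rangle=0$,

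$$
\Phi(Y_t)-\Phi(Y_{t_0})\le\frac2\varepsilon\cdot3\kappa\cdot2\kappa=\frac{12\kappa^2}\varepsilon.
$$

Since $N\le12/(\kappa w_*^2)$, the total increase over $N$ such phases is at most $\varepsilon/2$. Induction over the phases, with the lower bounds of Step 4, shows that $Y_t$ stays in the cube and that

$$\max_iY_{t,i}\le\Phi(Y_t)\le\varepsilon\log3+\varepsilon/2<2\varepsilon.$$

Now use (14) and $(1+2\varepsilon)(1-4\varepsilon)\le1-2\varepsilon$. On $\mathcal G$,

$$
\sum_{t\le T}\log v_t(X_t)\le(1-2\varepsilon)a,\qquad
\sum_{t\le T}r_t\le(1-2\varepsilon)b,\qquad
\sum_{t\le T}\ell_t\ge(1-2\varepsilon)\mathcal L'.
\tag{15}
$$

The last inequality holds by the stopping rule if $T<n$, and by $Y_{n,2}\le2\varepsilon$ if $T=n$.

**Step 7: Return to HardWater.** For a schedule $\sigma$ with final time $T$, let $\mathcal G_\sigma$ be the set of $(\eta_1,\dots,\eta_T)$ on which the auxiliary process follows $\sigma$, stops at $T$, and satisfies $\mathcal G$. By Step 5, $\sum_\sigma\mathbb Q(\mathcal G_\sigma)\ge1/2$.

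On $\mathcal G_\sigma$, HardWater with schedule $\sigma$ presents the same distributions to the sampler and so produces the same tokens. Its density with respect to $\mathbb Q$ on this set is $e^{-\sum_tr_t}$. By (15),

$$
\Pr(\mathcal G_\sigma\mid\sigma,s)\ge e^{-(1-2\varepsilon)b}\,\mathbb Q(\mathcal G_\sigma).
$$

On $\mathcal G_\sigma$, (12) and (15) give $L\ge(1-6\varepsilon)\mathcal L-\log4\ge(1-7\varepsilon)\mathcal L$. Also, (13) and (15) give $M(X^T)\le12e^{-2\varepsilon a}\le1/2$. The tokens after time $T$ are independent and uniform, so the detector rejects with conditional probability at least $1/2$.

Average over the schedule and the side information. By (10),

$$
\Pr\big(\phi(S,X^n)=0,\ L\ge(1-7\varepsilon)\mathcal L\big)
\ge\frac{e^{-(1-2\varepsilon)b}}{8\,(2n|\mathcal D|)^N}>\beta.
$$

HardWater is independent of $S$, so this probability exceeds $\beta$ for at least one fixed model. Hence no threshold at or below $(1-7\varepsilon)\mathcal L$ is achievable. ∎

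### B.4 Proof of Theorem 3

**Part (i).** Use the sampler of Algorithm 1 with $\xi_t\sim\mu$. This is the Gumbel watermark, and it is distortion-free by Lemma 1. For $\alpha<1$, use the score

$$
\bar f(x,\xi)=\alpha\log(\bar A/\xi_x),
$$

which is an increasing affine function of the Gumbel value $-\log\xi_x$. Then $\mathbb Ee^{\bar f(x,\xi)}=1$. The left side of (2), with $\bar f$ in place of $f$, equals $\mathbb E(\tau/\bar A)^\theta=e^{\Lambda_\infty}$. The proof in B.1 now applies unchanged.

**Part (ii).** The upper bound is Lemma 2(c). For the lower bound, we first show that on every box $0<\alpha\le\alpha_0<1$, $0<\theta\le\theta_0$,

$$
\Lambda_m/\Lambda_\infty\to1\quad\text{uniformly as }m\to\infty.
\tag{16}
$$

Let $U_x=\xi_x^{-\alpha}/\Gamma(1-\alpha)$ and $Z=\frac1m\sum_xU_x$, with $\xi\sim\mu$. Then $\mathbb EZ=1$ and $\Lambda_\infty-\Lambda_m=\log\mathbb EZ^{-\rho}$. Use Taylor's theorem for $Z\le2$, and $Z^{-\rho}\le1$ for $Z>2$. This gives

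$$
\begin{aligned}
0\le\Lambda_\infty-\Lambda_m
&\le\mathbb E\big[Z^{-\rho}-1+\rho(Z-1)\big]\\
&\le\rho(\rho+1)\,\mathbb E\Big[\min\big((Z-1)^2,|Z-1|\big)\max\big(1,Z^{-\rho-2}\big)\Big].
\end{aligned}
\tag{17}
$$

We have $Z^{-\rho-2}=(A_\alpha/\bar A)^{\theta+2\alpha}$ and $A_\alpha\le\frac1m\sum_x\xi_x$, and $\bar A$ is bounded below on the box. So each moment of $\max(1,Z^{-\rho-2})$ is bounded on the box, uniformly in $m$. There are two cases.

- If $\alpha\le1/8$, then $\mathbb E(U_x-1)^4=O(\alpha^4)$, so $\mathbb E(Z-1)^4=O(\alpha^4/m^2)$. By Cauchy–Schwarz, the last expectation in (17) is $O(\alpha^2/m)$.
- If $1/8\le\alpha\le\alpha_0$, fix $1<p<p'<1/\alpha_0$. The $U_x$ have uniformly bounded $p'$-th moments, so truncation gives $\|Z-1\|_p\to0$ uniformly. By Hölder's inequality, the expectation tends to zero uniformly.

In both cases $\Lambda_\infty-\Lambda_m=o(1)\,\alpha^2\rho(\rho+1)=o(1)\,\theta(\alpha+\theta)$. On the other hand,

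$$
\Lambda_\infty=\big[\log\Gamma(1+\theta)+\gamma\theta\big]+\rho\big[\log\Gamma(1-\alpha)-\gamma\alpha\big]\ge c\,\theta(\alpha+\theta)
$$

for some $c>0$, because $(\log\Gamma)''$ is bounded below by a positive constant on $(0,1+\theta_0]$. This proves (16).

It remains to confine the infimum in (1) to a box. Put $H=3C+2$. Taking $\alpha=1/2$ and $\theta=1$ in (5) shows that $\mathcal L_m\le\mathcal L_\infty<nH$.

Choose $m_1$ with $\log m_1>H$. Since $g(\theta)-g(\theta/m_1)\to\log m_1$, Lemma 2(a) provides $\theta_0$ such that $\Lambda_m/\theta>H$ for all $m\ge m_1$ and $\theta\ge\theta_0$.

Next choose $\alpha_0<1$ with $\alpha_0^{-1}\log\Gamma(1-\alpha_0)-\gamma>H$. For $\theta\le\theta_0$ and $\alpha\ge\alpha_0$, monotonicity of power means gives

$$
\frac{\Lambda_m}\theta\ge-\gamma-\frac1{\theta_0}\log\mathbb E_\mu A_{\alpha_0}^{\theta_0}.
$$

By (16), the right side converges to $\alpha_0^{-1}\log\Gamma(1-\alpha_0)-\gamma>H$.

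For large $m$, the objective in (1) thus exceeds $nH$ outside the box. Inside the box, (16) makes it at least $(1-\varepsilon)\mathcal L_\infty$. ∎

### B.5 Proof of Theorem 4

The lower bound follows from (4). For the upper bound, use B.4 with $C=\max(E_0,E_1)$. For large $m$, the infimum defining $\mathcal L_m(1,E_0,E_1)$ is attained in the compact box

$$[E_0/H,\alpha_0]\times[E_1/H,\theta_0].$$

Fix a minimizer $(\alpha,\theta)$ and write $\Lambda=\Lambda_m(\alpha,\theta)$.

**Step 1: Two kinds of step.** Given a distribution $P$, let $\tau$ and $X$ be the minimum and the minimizer of $\xi_x/P(x)$.

- A *soft step* uses $\xi\sim\nu_{\alpha,\theta}$, the score $f$, and the multiplier $I=(\tau/A_\alpha)^\theta e^{-\Lambda}$. Its multiplier has mean one. Denote the law of its output by $Q_P$.
- A *plain step* uses $\xi\sim\mu$, the score $\bar f$, and the multiplier $I=(\tau/\bar A)^\theta e^{-\Lambda}$. Its multiplier has mean $D=e^{\Lambda_\infty-\Lambda}\ge1$, and its output has law $P$.

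We have $A_\alpha\le m^{1/\alpha}\xi_X\le m^{1/\alpha}\tau$. By Lemma 1,

$$
Q_P(x)\le c_0P(x),\qquad c_0=m^\rho e^\Lambda\ge1.
\tag{18}
$$

We claim that for all large $m$, uniformly over the box and over $P$ and $x$, both kinds of step satisfy

$$
\mathbb E\big[\sqrt I\,;\,X=x\big]\le P(x).
\tag{19}
$$

By Cauchy–Schwarz, $\Gamma(1+\theta/2)<\sqrt{\Gamma(1+\theta)}$, and the ratio is bounded away from one on the box. For a plain step, the left side of (19) equals

$$P(x)\,\sqrt D\;\frac{\Gamma(1+\theta/2)}{\sqrt{\Gamma(1+\theta)}}.$$

By (16), $D\to1$ uniformly, so (19) holds for large $m$.

For a soft step with $P(x)>0$, Lemma 2(c) gives

$$
\frac{\mathbb E[\sqrt I\,;X=x]}{P(x)}
=\frac{\mathbb E_\mu[(A_\alpha\tau)^{\theta/2}\mid X=x]}{\sqrt{\Gamma(1+\theta)\,\mathbb E_\mu A_\alpha^\theta}}
\le\frac{\mathbb E\big[(\tau A_\alpha(\tau P+\zeta))^{\theta/2}\big]}{\sqrt{\Gamma(1+\theta)}\;\bar A^{\theta/2}}.
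\tag{20}
$$

On the right, $\tau$ is standard exponential and $\zeta\sim\mu$ is independent of it. We used Lemma 1 and the fact that $A_\alpha$ increases in each coordinate.

Consider any sequence with $m\to\infty$, arbitrary distributions $P$, and parameters converging in the box. At most $\sqrt m$ tokens have $P(y)>m^{-1/2}$. For each fixed $c>0$, with probability tending to one, all other tokens satisfy $\tau P(y)\le c$. Apply the law of large numbers to the bounded variables $(c+\zeta_y)^{-\alpha}$, and then let $c\downarrow0$. This shows that $(A_\alpha(\tau P+\zeta)-\bar A)_+\to0$ in probability.

The bound $A_\alpha(\tau P+\zeta)\le\tau+\frac1m\sum_y\zeta_y$ gives uniform integrability. So the limit superior of (20) is at most $\Gamma(1+\theta/2)/\sqrt{\Gamma(1+\theta)}<1$, evaluated at the limiting $\theta$. By compactness of the box, (19) holds for all large $m$. Fix such an $m$.

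**Step 2: The watermark.** Put $B=\lceil\sqrt n\rceil$ and split the positions into at most $B$ consecutive blocks of length at most $B$. At each position, the side information contains one vector for each kind of step. All these vectors are independent.

The detector tries every assignment of "soft" or "plain" to the blocks. It accepts if some assignment has total score at least $a+B\log2$. By Markov's inequality and a union bound, its false-positive probability is at most $\delta$.

The sampler maintains the product $W_t$ of its multipliers, with $W_0=1$. A block is soft if $W\ge\exp(2n^{2/3})$ at its start, and plain otherwise. In a soft block, the sampler takes soft steps with $P_t$. In a plain block, it takes plain steps with

$$
P'_t=\frac{P_t-p_tQ_{P_t}}{1-p_t},\qquad
p_t=\Pr\big(\text{the current block is soft}\mid X^{t-1}\big).
$$

The number $p_t$ is determined by the earlier tokens and the earlier next-token distributions, so the sampler can compute it.

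**Step 3: The watermark is distortion-free.** For large $n$, we show by induction on $t$ that the sampler is well defined, that $X^t$ has the model's law, and that

$$
\mathbb E\big[\sqrt{W_t}\mid X^t\big]\le(1-1/n)^{-t}\le4.
\tag{21}
$$

Assume this through time $t-1$. Given the text at the start of the current block, (21) shows that the block is soft with probability at most $4e^{-n^{2/3}}$. Each later token $x_i$ multiplies this conditional probability by $Q_{P_i}(x_i)/P_i(x_i)\le c_0$. Hence, for large $n$,

$$
c_0p_t\le4e^{-n^{2/3}}c_0^B\le1/n.
$$

By (18), $P'_t$ is a probability vector, and $P'_t\le P_t/(1-1/n)$. The conditional law of $X_t$ given $X^{t-1}$ is $p_tQ_{P_t}+(1-p_t)P'_t=P_t$.

Finally, apply (19) with $P_t$ in a soft step and with $P'_t$ in a plain step:

$$
\mathbb E\big[\sqrt{W_t}\,;X^t=x^t\big]\le\frac{P_t(x_t)}{1-1/n}\,\mathbb E\big[\sqrt{W_{t-1}}\,;X^{t-1}=x^{t-1}\big].
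$$

This gives (21) at time $t$.

**Step 4: The miss probability.** A soft block preserves the conditional mean of $W$. A plain block ends with conditional mean at most $e^{2n^{2/3}}D^B$. Therefore

$$\mathbb EW_n\le1+Be^{2n^{2/3}}D^B=e^{O(n^{2/3})}.$$

Let $F$ be the total score under the assignment that the sampler used. The factor that step $t$ contributes to $e^{\theta L-\rho F-n\Lambda}$ is $I_t$ in a soft step. In a plain step it is $I_t\,(P'_t(X_t)/P_t(X_t))^\theta$. Hence $e^{\theta L-\rho F-n\Lambda}\le4^\theta W_n$.

A miss implies $F<a+B\log2$. By Markov's inequality, uniformly over models,

$$
\Pr(\phi=0,\ L\ge L_0)\le\exp\big(n\Lambda+\rho a-\theta L_0+O(n^{2/3})\big).
$$

With $a=nE_0$, this is at most $e^{-nE_1}$ for a threshold $L_0=n\mathcal L_m(1,E_0,E_1)+O(n^{2/3})$. ∎

### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** The variables $\log\xi_x$ have mean $-\gamma$ and variance $\sigma^2=\pi^2/6$. Let $\hat\mu$, $\hat\sigma^2$ and $\hat R$ be their empirical mean, empirical variance and range. Taylor's theorem gives

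$$\log A_\alpha=\hat\mu-\tfrac\alpha2\hat\sigma^2+O(\alpha^2\hat R^3).$$

Moreover, $|\log A_\alpha|\le\max_x|\log\xi_x|$, which has exponential moments of every order less than one. As $\alpha,\theta\to0$, we may therefore expand

$$
\frac1\theta\log\mathbb E_\mu A_\alpha^\theta
=-\gamma-\frac{\alpha\sigma^2}2\Big(1-\frac1m\Big)+\frac{\theta\sigma^2}{2m}+O(\alpha^2+\theta^2).
$$

Since $g(\theta)=-\gamma+\theta\sigma^2/2+O(\theta^2)$,

$$
\frac{\Lambda_m}\theta=c_m(\alpha+\theta)+O(\alpha^2+\theta^2),\qquad c_m=\frac{\pi^2}{12}\Big(1-\frac1m\Big).
$$

Outside any neighborhood of the origin, $\Lambda_m/\theta$ is bounded away from zero. For $\theta$ bounded away from zero, this follows from Lemma 2(a). For small $\theta$, it follows from the expansion and monotonicity in $\alpha$.

As $a,b=o(n)$, only parameters near the origin matter in (1). Minimizing over $\alpha$ and $\theta$ separately gives $\mathcal L_m\sim2\sqrt{c_mn}\,(\sqrt a+\sqrt b)$. Theorems 1 and 2 prove the first claim. The same expansion holds for $\Lambda_\infty/\theta$ with $\pi^2/12$ in place of $c_m$, and Theorem 3(i) gives the second. ∎

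**Corollary 2(i).** Given a watermark with $J$ messages, add a uniformly random message to the side information, and accept only if that message is decoded. The false-positive probability becomes at most $\delta/J$, which proves the lower bound.

Conversely, give each message an independent copy of a watermark with errors $(\delta/J,\beta/2)$. Output the first message whose copy accepts, and reject if there is none. The false-positive probability is at most $\delta$. The generated text is independent of the unused copies, so the miss probability is at most $\beta/2+\delta\le\beta$. ∎

**Corollary 2(ii).** For the upper bound, treat each block of $d$ tokens as one token and apply Theorem 3(i).

For the lower bound, take any model of length $k$ and insert $d-1$ copies of a fixed token after each of its tokens. This leaves the surprisal unchanged. At each original position, the lookahead window contains no later original position. A watermark with lookahead $d$ thus yields a token-by-token watermark of length $k$ with the same errors and threshold. ∎
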